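# Split Selection for Mining Data Streams Based on the Hellinger Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**—A decision tree grown from a data stream must decide how many examples to read before it splits a node. We study this question for each data distribution separately. The setting is an i.i.d. stream, a fixed number of classes, and threshold splits on attributes with finitely many ordered values. We give a one-pass procedure that works with an arbitrary bounded heuristic measure and keeps only polylogarithmically many bits per attribute. Whenever the best split is unique, the procedure finds it from a number of examples within a polylogarithmic factor of that needed, on the same distribution, by any reliable learner with unlimited memory. For information gain and Gini index the same holds for finding a split within $\tau$ of the best one, without uniqueness and up to an additive term $\tilde O(1/\tau)$. The number of examples is governed by one quantity, the Hellinger radius, which we bound explicitly for both classical measures.

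**Index Terms**—Data streams, decision trees, instance optimality, memory, Hellinger distance, information gain, Gini index

## 1 Introduction

### 1.1 Motivation and Results

Domingos and Hulten [1] proposed to split a node as soon as the examples seen there reveal, with probability $1-\delta$, the split that an infinite sample would select. After $N$ examples they accept the leading candidate if its estimated advantage exceeds

$$\epsilon=C\sqrt{\frac{\ln(1/\delta)}{2N}},\tag{1}$$

where $C$ is the range of the heuristic measure. Ties are broken once $\epsilon$ falls below a tolerance $\tau$. Rutkowski, Pietruczuk, Duda, and Jaworski [2] pointed out that Hoeffding's inequality does not justify this rule for nonlinear measures. From McDiarmid's inequality they derived deviation bounds of the form (1), with $C=8$ for Gini index and with $C$ growing like $\log N$ for information gain.

Two questions lie behind this line of work. What is the smallest number of examples needed for a given measure and a given stream? Can a learner that is unable to store the examples manage with that number? A worst-case formula such as (1) answers neither.

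We consider i.i.d. streams with $d$ ordered attributes, each with at most $V$ values. In this summary the number of classes is fixed, and $\tilde O$ hides powers of the logarithms of $d$, $V$, $1/\delta$, and the number of examples. Our results are the following.

1. For every bounded heuristic measure, a split within $\tau$ of the best can be selected in one pass with $\tilde O(1)$ bits per attribute and $\tilde O(\rho^{-2})$ examples. Here $\rho$ is the Hellinger radius of the distribution at tolerance $\tau/2$, which the procedure does not need to know (Theorem 1).
2. If $\tau=0$ and the best split is unique, every reliable learner needs $\Omega(\rho^{-2})$ examples on the same distribution, whatever its memory. For $\tau>0$ a similar comparison holds for every continuous measure and small $\delta$, at the cost of a tripled tolerance and an additive term (Theorem 2, Corollary 1).
3. For information gain and Gini index the procedure competes with every reliable learner at the same $\tau>0$ and the same $\delta\le1/8$, up to a factor $\tilde O(1)$ and an additive $\tilde O(1/\tau)$. At high confidence the factor is a constant (Theorem 3, Corollary 2).
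4. If the best splits are unique and their radii lie strictly between 0 and 1, the first $H$ levels of the infinite-sample tree are reproduced exactly. The number of examples is optimal up to a factor polynomial in $H$ and in the logarithms (Corollary 3).

### 1.2 Splits for Nonstream Data

Attribute $a\in\{1,\dots,d\}$ takes values in $\{1,\dots,V_a\}$, where $V_a\le V=2^w$ and $w\ge1$. This covers binary attributes as well as numbers stored in $w$ bits. There are $K\ge2$ classes. An example is a vector $X=(x^1,\dots,x^d,y)$, and $\Omega$ is the set of all such vectors.

A *split* $s=(a,t)$, with $1\le t<V_a$, sends $X$ to branch $s(X)=0$ if $x^a\le t$ and to branch $1$ otherwise. The number of splits is $m$, where $1\le m\le dV$.

For a distribution $P$ on $\Omega$, let $P_s$ be the law of $(s(X),y)$, a table with $2K$ entries. A *heuristic measure* is any bounded real function $G$ of such a table, and we write $G_P(s)=G(P_s)$. A split $s$ is *$\tau$-best* for $P$ if

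$$G_P(s)\ge\max_u G_P(u)-\tau .$$

The *greedy tree* of $P$ uses at each node a $0$-best split for the conditional distribution at that node.

Let $q^P_{s,b}$ be the class distribution in branch $b$, taken to be uniform if the branch has probability zero. The two classical measures are

$$G_P(s)=\phi(\text{law of }y)-W_P(s),\qquad W_P(s)=\sum_{b}P(s(X)=b)\,\phi(q^P_{s,b}).\tag{2}$$

Here $\phi(q)=-\sum_kq(k)\ln q(k)$ for information gain and $\phi(q)=1-\|q\|^2$ for Gini index.

### 1.3 Splits for Stream Data and Earlier Bounds

A *learner* reads independent examples from an unknown $P$. It may use random coins, and it may stop after $N\ge1$ examples and return a split. It is *$(\tau,\delta)$-correct* if, for every $P$, the probability that it returns a split that is not $\tau$-best is at most $\delta$. This is the meaning of "reliable" above. Conventional learners, which store all their examples, are included. By *memory* we mean the bits kept from one example to the next. We do not count the cost of computing with $G$.

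Later work replaced (1) by Gaussian approximations [3], by refined confidence intervals for particular measures [4], and by a sharp bounded-difference constant for Gini gain [5]. Amoukou et al. [6] gave splitting tests that remain valid under optional stopping.

Memory was studied by Pham, Ta, and Vu [7] and by Ta and Vu [8]. For two classes and Gini index, [8] shows that $\tilde O(1/\tau)$ space per attribute suffices, and that $\Omega(1/\tau)$ is necessary when the stream is arbitrary. For i.i.d. streams, Theorem 1 lowers the dependence on $1/\tau$ from linear to polylogarithmic. We know of no earlier split selection rule that combines such memory with a nearly optimal number of examples.

Several of our tools have precedents.

- Lebeda and Tětek [9] test identity to a known distribution in polylogarithmic space. They estimate dyadic intervals in turn, spend fewer examples on lighter intervals, and remove logarithmic losses by parallel processing. Lemma 2 builds on this idea, for an unknown distribution and with errors that shrink in both tails.
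- The first phase of that lemma uses sampling at several scales, as in [10].
- Measuring difficulty by the distance to the nearest bad distribution is classical [11]. Degenne and Koolen [12] treat problems with several correct answers in this way as $\delta\to0$.
- Variances of differences, as in (8) below, govern best-arm identification with correlated arms [13].
- Discarding half of the candidates by a random pivot is the familiar device of randomized selection.

Section 2 introduces the Hellinger radius and two lemmas. Section 3 treats arbitrary measures, and Section 4 treats information gain and Gini index. The algorithm is described in Section 5, and Section 6 concludes. The longer proofs are in the appendices.

## 2 The Hellinger Radius

For nonnegative vectors put $h(P,Q)=\|\sqrt P-\sqrt Q\|$, where the norm is Euclidean. This is a metric, and it does not increase when cells are merged. The *Hellinger radius* of $P$ at tolerance $\tau$ is

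$$\rho_\tau(P)=\min\Big\{1,\ \max_s\ \inf\{h(P,Q): s\text{ is not }\tau\text{-best for }Q\}\Big\},\tag{3}$$

with $\inf\emptyset=\infty$. If $r<\rho_\tau(P)$, a single split is $\tau$-best for all distributions within distance $r$ of $P$.

Our basic concentration tool is the following inequality [14]. If $\hat p$ is the frequency of an event of probability $p$ in $n$ independent trials, then

$$\Pr\Big(\big|\sqrt{\hat p}-\sqrt p\big|>\sqrt{\lambda/n}\Big)\le2e^{-\lambda}.\tag{4}$$

It follows from Chernoff's bound, because the Kullback–Leibler divergence is at least $h^2$.

For splits $s$ and $u$, define

$$D_r(s,u)=\sup\{G_Q(u)-G_Q(s):h(P,Q)\le r\}.$$

This is the most that $s$ can lose to $u$ near $P$. It is nondecreasing in $r$, and

$$D_r(s,u')\le D_r(s,u)+D_r(u,u').\tag{5}$$

Let $P_{s,u}$ be the law of $(s(X),u(X),y)$. Given a nonnegative estimate $\hat P_{s,u}$, define

$$\hat D_r(s,u)=\sup\{G_Q(u)-G_Q(s):h(Q_{s,u},\hat P_{s,u})\le r\},$$

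with $\sup\emptyset=-\infty$. This is a maximization over tables with $4K$ entries, and it is the only way in which our algorithm uses $G$. The same estimate, transposed, defines $\hat D_r(u,s)$.

**Lemma 1.** *If $h(\hat P_{s,u},P_{s,u})\le\eta\le r$, then*

$$D_{r-\eta}(s,u)\le\hat D_r(s,u)\le D_{r+\eta}(s,u).$$

**Proof.** If $h(P,Q)\le r-\eta$, then $h(Q_{s,u},\hat P_{s,u})\le r$. This gives the first inequality.

Conversely, let $h(Q_{s,u},\hat P_{s,u})\le r$. Define $Q'$ on each cell of $(s(X),u(X),y)$ by rescaling $P$ to the $Q$-mass of that cell. On cells of $P$-mass zero let $Q'=Q$. Then $Q'_{s,u}=Q_{s,u}$ and $h(P,Q')=h(P_{s,u},Q_{s,u})\le r+\eta$. □

A conventional learner obtains all the tables $P_{s,u}$ by sorting its sample. For a few fixed splits $u$, called *pivots*, they can also be produced one after another without storing the sample.

**Lemma 2.** *Let $u_1,\dots,u_k$ be splits and let $\eta,\beta\in(0,1)$. There is a procedure $\mathrm{Scan}(u_1,\dots,u_k;\eta,\beta)$ that reads*

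$$O\big(K\eta^{-2}\ln(kKdV/\beta)\big)$$

*examples and uses $d\cdot\mathrm{poly}(k,K,\log(dV/(\eta\beta)))$ bits. It visits each split $s$ at most once, and then presents estimates $\hat P_{s,u_1},\dots,\hat P_{s,u_k}$. With probability at least $1-\beta$ the scan is* accurate: *it visits every split, and $h(\hat P_{s,u_j},P_{s,u_j})\le\eta$ for all $s$ and $j$.*

**Proof.** See Appendix I. □

## 3 Bounds for an Arbitrary Heuristic Measure

The procedure SelectSplit is given in Section 5. Its parameter $\beta$ controls only the probability of a long run. All constants in $O(\cdot)$ are absolute.

**Theorem 1.** *Let $G$ be any heuristic measure, $\tau\ge0$, $\delta,\beta\in(0,1/8]$, and $L=\ln(KdV/\beta)$. Then SelectSplit is $(\tau,\delta)$-correct. After $n$ examples it holds $d\cdot\mathrm{poly}(K,L,\log(n/\delta))$ bits. If $\rho=\rho_{\tau/2}(P)>0$, the number $N$ of examples that it reads satisfies $E[N]\le N^*$ and $\Pr(N>N^*)\le\beta+\delta$, where*

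$$N^*=O\!\left(\frac K{\rho^2}\Big(\ln\frac1\delta+\ln\ln\frac3\rho+L^4\Big)\right).\tag{6}$$

**Proof.** See Appendix II. □

For the converse, let $\omega(z)$ be the supremum of $|G(F)-G(F')|$ over tables at total variation distance at most $z$. Thus $\omega(1/N)$ bounds the effect of replacing one of $N$ examples. It is a bounded-difference constant of the kind used in [2].

**Theorem 2.** *Suppose that a $(\tau,\delta)$-correct learner, with unrestricted memory, stops on $P$ within $n$ examples with probability at least $1/2$.*

*(a) If $\tau=0$, $\delta\le1/8$, and $P$ has a unique best split, then $16\,n\,\rho_0(P)^2\ge1$.*

*(b) If $\delta\le(2m)^{-3}$, $0<r\le1$, and $31nr^2\le\ln(1/\delta)$, then $\rho_{\tau+2\omega(r^2)}(P)\ge r$.*

**Proof.** See Appendix III. □

**Corollary 1.** *Take the learner of Theorem 2, and let $\beta=1/8$.*

*(a) Under the assumptions of Theorem 2(a), SelectSplit with tolerance $0$ satisfies, on the same $P$,*

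$$E[N]=O\big(Kn\,(\ln(1/\delta)+\ln\ln(3n)+L^4)\big).$$

*(b) Let $\delta\le(2m)^{-3}$, let $n_\tau\ge1$ satisfy $\omega(1/n_\tau)\le\tau/4$, and put $n'=n+n_\tau\ln(1/\delta)$. Then SelectSplit with tolerance $3\tau$ satisfies, on the same $P$,*

$$E[N]=O\!\left(Kn'\Big(1+\frac{L^4+\ln\ln(3n')}{\ln(1/\delta)}\Big)\right).$$

**Proof.** For (a), insert $\rho^{-2}\le16n$ in (6). For (b), take $r^2=\ln(1/\delta)/(31n')$. Then $r^2\le1/n_\tau$, so Theorem 2(b) gives $\rho_{3\tau/2}(P)\ge r$. Now apply (6). □

**Example 1.** Suppose that $|G(F)-G(F')|\le\Lambda\,h(F,F')$ for all tables. Then $\rho_{\tau/2}(P)\ge\min\{1,\tau/(4\Lambda)\}$ for every $P$, and (6) has the order $\tau^{-2}\ln(1/\delta)$ of (1), apart from the additive logarithmic terms.

The two-class measure of Kearns and Mansour [15], $G(F)=-2\sum_b\sqrt{F(b,1)F(b,2)}$, has $\Lambda=2$. Replacing one of $N$ examples can change it by order $N^{-1/2}$. For this measure, therefore, the deviation bound from McDiarmid's inequality does not even tend to zero.

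## 4 Bounds for Information Gain and Gini Index

Let $G$ be given by (2), and let $0<\tau\le1$. With each split $s$ we associate the loss of the prediction $q=q^P_{s,s(X)}$:

$$\ell_s(X)=\begin{cases}\|e_y-q\|^2&\text{for Gini index},\\ -\ln\big((1-\kappa)q(y)+\kappa/K\big)&\text{for information gain}.\end{cases}\tag{7}$$

Here $e_y$ is the $y$th unit vector and $\kappa=\tau^2/(4096K)$. Put $B=2$ for Gini index and $B=2+\ln(K/\kappa)$ for information gain. In both cases $0\le\ell_s\le B$.

Fix a best split $s^*$, and define

$$\Delta_s=G_P(s^*)-G_P(s),\qquad\sigma_s^2=\mathrm{Var}_P(\ell_s-\ell_{s^*}),\qquad T=\max_s\frac{\sigma_s^2}{(\Delta_s+\tau)^2}.\tag{8}$$

**Theorem 3.** *For information gain and Gini index, and for every $P$,*

$$\rho_{\tau/2}(P)^{-2}\le256\,T+80B/\tau.\tag{9}$$

*If $T\ge300B/\tau$, then every $(\tau,\delta)$-correct learner, with unrestricted memory, satisfies*

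$$E_P[N]\ge\frac T{18}\ln\frac1{4\delta}.\tag{10}$$

**Proof.** See Appendix IV. □

**Corollary 2.** *For these two measures, $\delta\le1/8$, and $\beta=1/8$, SelectSplit satisfies*

$$E[N]=O\big(K\,(T+B/\tau)\,(\ln(1/\delta)+L')\big),\qquad L'=L^4+\ln\ln(3/\tau).$$

*If $T<300B/\tau$, this is $\tilde O(K/\tau)$. Otherwise it exceeds the expected number of examples of any $(\tau,\delta)$-correct learner on $P$ by a factor of at most $O\big(K(1+L'/\ln(1/\delta))\big)$. This factor is $O(K)$ when $\ln(1/\delta)\ge L'$.*

**Proof.** Combine (6) and (9), using $T\le B^2/\tau^2$ inside the double logarithm. For the comparison use (10) and the inequality $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$. □

**Example 2.** Take Gini index, and suppose that the class is independent of the attributes given $s^*(X)$. Let $q$ and $q^*$ be the predictions of $s$ and $s^*$. Then $\Delta_s=E\|q-q^*\|^2$ and $\ell_s-\ell_{s^*}=\langle q-q^*,q+q^*-2e_y\rangle$. Hence $\sigma_s^2\le8\Delta_s$ and $T\le2/\tau$, so $\tilde O(K/\tau)$ examples suffice. For comparison, rule (1) with $C=8$ breaks a near tie only after $32\tau^{-2}\ln(1/\delta)$ examples.

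**Example 3.** Take Gini index, two classes, and one attribute uniform on $\{1,\dots,V\}$, where $V\ge1/\tau$. Let $P(y=1\mid x)=(x-\frac12)/V$. For the threshold $t=zV$ the two branches predict $z/2$ and $(1+z)/2$, so $\Delta_s=(z-\frac12)^2/2$.

Compared with $z=\frac12$, the prediction changes by at least $\frac14$ on a set of probability $|z-\frac12|$, and by $|z-\frac12|/2$ elsewhere. Thus $\sigma_s^2$ has order $|z-\frac12|$, and $T$ has order $\tau^{-3/2}$. This corresponds to the cube-root rate of the conventional threshold estimate [16]. By Corollary 2 it is attained with polylogarithmic memory, up to logarithmic factors, and no learner improves its order.

**Remark.** The factor $d$ in the memory is necessary up to logarithms. Take two equally likely classes and $d$ binary attributes that agree with the class independently. Let one hidden attribute agree with probability $3/4$, and the others with probability $1/2$. For Gini index and $\tau=1/16$ only the hidden attribute is $\tau$-best, and by Example 2 it is found from $\tilde O(1)$ examples. Shamir's hide-and-seek bound [17] shows that a one-pass learner with $b$ bits needs $\Omega(d/b)$ examples to identify such a coordinate with constant probability, for large $d$.

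## 5 The Scanning Tree Algorithm

SelectSplit tries the radii $r=\frac12,\frac14,\dots$ in turn. For each radius it searches for a good pivot and then verifies it. In round $k$ of the search, a split $s$ remains a candidate if, for every earlier pivot $u_j$,

$$\hat D_{r/2+2k\eta}(s,u_j)\le\tau/2<\hat D_{r/2-2k\eta}(u_j,s).\tag{11}$$

In words, $s$ cannot lose much to the pivot, while the pivot can lose to $s$. The radii move slightly with $k$, so that the candidate sets are nested although each round uses new examples. The candidate sets are never stored.

**TABLE 1. The Scanning Tree Algorithm**

```
Procedure SelectSplit(G, τ, δ, β)
  Let R = ⌈log₂(m/β)⌉ + 2.
  For epoch i = 1, 2, ...
      Let r = 2^(-i) and η = r/(12R).
      Let S_1 be the set of all splits. Draw u_1 uniformly from S_1.
      For round k = 2, ..., R                                 (search)
          Run Scan(u_1, ..., u_(k-1); η, β/(2R)).
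          Let S_k be the set of visited splits that satisfy (11)
              for all j < k.
          If S_k is empty, leave the loop.
          Draw u_k uniformly from S_k, by reservoir sampling
              during the scan.
      Run Scan(all pivots of this epoch; r/8, δ/(2i²)).  (verification)
      If it visits every split, and some pivot u satisfies
          D̂_(r/8)(u, s) ≤ τ for every s, return u.

Procedure ScanningTree(G, τ, δ)
  Begin with a single leaf, at depth 0.
  At each new leaf of depth j that admits a split, start
      SelectSplit(G, τ, δ_j, δ_j), where δ_j = δ/4^(j+1).
  For each example
      Pass it to the procedure of the leaf that it reaches.
      If that procedure returns a split, split the leaf.
```

A node $v$ corresponds to a box $\Omega_v\subseteq\Omega$, which replaces $\Omega$ in all definitions at that node. Let $\pi_v=P(\Omega_v)$, and let $P^v$ be the conditional distribution on $\Omega_v$.

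**Corollary 3.** *Let $\delta\le1/8$. With probability at least $1-\delta$, every split ever made by ScanningTree is $\tau$-best for the distribution at its node.*

*Now let $\tau=0$. Suppose that each node $v$ of depth less than $H$ in the greedy tree of $P$ has $\pi_v>0$, a unique best split, and $0<\rho_0(P^v)<1$. Put*

$$\Xi=\max_v\frac1{\pi_v\,\rho_0(P^v)^2}.$$

*With probability at least $1-2\delta$, these $H$ levels are reproduced within $K\,\Xi\cdot\mathrm{poly}(H,\log(KdV\Xi/\delta))$ examples. Conversely, consider any learner that, on every distribution, returns $H$ levels that are not greedy with probability at most $1/8$. It needs at least $\Xi/16$ examples to stop on $P$ with probability $1/2$.*

**Proof.** The examples that reach $v$ after its creation are i.i.d. with law $P^v$. Since $\sum_j2^j\delta_j=\delta/2$, the first claim follows from Theorem 1.

Let $N_v^*\ge\ln(1/\delta_j)$ be the bound (6) at a node of depth $j$. By Chernoff's bound, $\lceil8N_v^*/\pi_v\rceil$ stream examples supply $N_v^*$ examples to $v$, except with probability $\delta_j$. A wrong split, a run longer than $N_v^*$, and a short supply together have probability at most $4\delta_j$. Summing over the nodes gives $2\delta$. Adding the waiting times along each path gives the upper bound.

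For the converse, replace $P^v$ by a distribution $Q^v$ for which the split at $v$ is not best, and leave $P$ unchanged outside $\Omega_v$. The resulting $Q$ has $h(P,Q)^2=\pi_vh(P^v,Q^v)^2$, and the tree of $P$ is not greedy for $Q$. The proof of Theorem 2(a) now applies. □

## 6 Final Remarks

Under the conditions of Corollaries 1 and 2, storing the examples helps little in choosing a threshold split from an i.i.d. stream. The procedure needs no separate concentration inequality for each heuristic measure, because it estimates only frequencies.

The results concern numbers of examples and bits. The powers of the logarithms are large, we have not analyzed running time, and we report no experiments. It remains open how far the factor $K$ and the term $L^4$ in (6) can be reduced, and whether $\rho_{\tau/2}$ can be replaced by $\rho_\tau$ for every measure.

## Appendix I: Proof of Lemma 2

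Call the $c=2Kk$ events $\{u_j(X)=b,\ y=l\}$ *colors*. For an attribute $a$ and a color, let $\nu(J)$ be the probability that an example has this color and satisfies $x^a\in J$. For $s=(a,t)$, the entries of $P_{s,u_j}$ have the form $\nu[1,t]$ or $\nu(t,V]$.

Put

$$\lambda=\ln\frac{12cdV^2}\beta,\qquad\gamma=\frac1{720\,w^3c},\qquad M=\Big\lceil\frac{12\lambda}\gamma\Big\rceil .$$

Let $n$ be the least power of two with $n\ge36K\lambda/\eta^2$, and let $\theta=\sqrt{\lambda/n}$. It suffices to estimate the square root of every entry within $3\theta$, since $3\theta\sqrt{4K}\le\eta$. There are three phases, and each reads $n$ new examples.

*Phase 1: landmarks.* For every attribute, every color, and every $j\le\log_2n$, keep the $M$ smallest and the $M$ largest attribute values among the examples of that color in the first $2^j$ examples. The values kept for attribute $a$, together with $1$ and $V_a$, are its *landmarks*. The integers strictly between two consecutive landmarks $z<z'$ form a *gap*, which may be empty. This gap is responsible for the thresholds $z\le t<z'$.

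Let $\nu^-(J)$ and $\nu^+(J)$ be the masses to the left and to the right of an interval $J$. We claim that, except with probability $\beta/3$, all gaps and colors satisfy

$$\nu(J)\le\max\{\theta^2,\gamma\mu\},\qquad\mu=\min\{\nu^-(J),\nu^+(J)\}.\tag{12}$$

Fix an interval with $\nu(J)>\max\{\theta^2,\gamma\nu^-(J)\}$. Let $2^j$ be the least power of two that is at least $\lambda/\nu(J)$. Then $2^j\le n$. Consider the examples of the given color among the first $2^j$.

- The probability that none falls in $J$ is at most $e^{-\lambda}$.
- The number that fall to the left of $J$ is binomial, with mean below $2\lambda/\gamma\le M/6$. It reaches $M$ with probability at most $(e/6)^M\le e^{-\lambda}$.

Outside these two events $J$ contains a landmark, so it is not a gap. The argument for $\nu^+$ is symmetric. A union bound gives failure probability at most $4cdV^2e^{-\lambda}=\beta/3$.

*Phase 2: masses outside the gaps.* For all gaps and colors, compute the frequencies $\hat\nu^-(J)$ and $\hat\nu^+(J)$. By (4), all their square roots are accurate within $\theta$, except with probability $\beta/3$. Assume this and (12). For each gap and color put

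$$g=\theta+\sqrt{\min\{\hat\nu^-(J),\hat\nu^+(J)\}},\qquad\xi=\theta g,\qquad p=\gamma g^2 .$$

Then $\theta\le g\le2$ and $\sqrt\mu\le g\le\sqrt\mu+2\theta$. Hence

$$\nu(J)\le\max\{\xi,p\},\qquad\xi\le\theta(\sqrt\mu+2\theta).\tag{13}$$

*Phase 3: masses inside the gaps.* Fix a gap and a color, and write $\nu_J(I)=\nu(I\cap J)$. We estimate $\nu_J[1,t]$ and $\nu_J(t,V]$ within $\xi$, for $t$ in increasing order. If $p\le\xi$, the estimate zero suffices by (13).

Otherwise $\nu(J)\le p$. Put $\zeta=\xi/(6w)$, and traverse the tree of dyadic subintervals of $\{1,\dots,V\}$ depth first, from left to right. Each visited node $I$ has a number $U(I)$, which equals $p$ at the root. The node is *terminal* if it is a singleton or if $U(I)\le4\zeta$. The root is not terminal. A nonterminal node is *expanded* by reading

$$n_I=\lceil9\lambda U(I)/\zeta^2\rceil\le10\lambda U(I)/\zeta^2$$

new examples. For both children $I'$ we compute the frequency $\hat\nu_J(I')$ and set $U(I')=\hat\nu_J(I')+\zeta$.

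There are at most $cdV$ traversals, and each estimates fewer than $2V$ frequencies. Apply (4) to each frequency, conditionally on the past. Except with probability $\beta/3$, each has square-root error at most $\sqrt{\lambda/n_I}\le\zeta/(3\sqrt{U(I)})$. Assume this.

If $\nu_J(I)\le U(I)$, then

$$|\hat\nu_J(I')-\nu_J(I')|\le\frac{2\zeta}3+\frac{\zeta^2}{9U(I)}\le\zeta .$$

By induction, $\nu_J(I)\le U(I)\le\nu_J(I)+2\zeta$ at every visited node below the root. If such a node is expanded, then $U(I)>4\zeta$, and so $U(I)\le2\nu_J(I)$. The values $U(I)$ of the expanded nodes on one level therefore sum to at most $2p$. The number of examples read by the whole traversal is at most

$$\frac{20\,w\lambda p}{\zeta^2}=\frac{720\,w^3\lambda\gamma}{\theta^2}=\frac nc.\tag{14}$$

Let $I$ be the terminal node that contains $t$. The interval $[1,\max I]$ is the disjoint union of $I$ and the left siblings of the nodes on the path to $I$. Its complement is the union of their right siblings. Adding the stored frequencies estimates both masses within $(w+1)\zeta$. Replacing $\max I$ by $t$ changes the masses by at most $4\zeta$, and does not change them if $I$ is a singleton. The total error is at most $(w+5)\zeta\le\xi$.

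*Scheduling.* Within a gap the $c$ traversals take turns. To visit a threshold $t$, we advance each of them to the terminal node that contains $t$, and then present the estimates for all colors. By (14) the gap is finished within $n$ examples. All gaps of all attributes are processed simultaneously on the same examples. The phase is cut off after $n$ examples in any case.

*Accuracy.* Write $A=\nu^-(J)$ and $f=\nu_J[1,t]$, and let $\hat A$ and $\hat f$ be their estimates. We estimate $\nu[1,t]=A+f$ by $\hat A+\hat f$. Then

$$\Big|\sqrt{\hat A+\hat f}-\sqrt{A+f}\Big|\le\Big|\sqrt{\hat A}-\sqrt A\Big|+\min\Big\{\sqrt\xi,\frac\xi{2\sqrt A}\Big\}\le3\theta .$$

The last step uses (13): if $\sqrt A\le2\theta$ then $\sqrt\xi\le2\theta$, and otherwise $\xi/(2\sqrt A)\le\theta$. The entry $\nu(t,V]$ is treated in the same way.

*Memory.* An attribute has $O(cM\log n)$ gaps. Each gap has $c$ traversals, and each traversal stores $O(w)$ integers. All real numbers above are functions of the stored integers. The total is $O(c^3w^4\lambda\log n)$ integers of $O(\log(nV))$ bits per attribute. □

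## Appendix II: Proof of Theorem 1

*Correctness.* Every verification scan that is run is accurate, except with probability at most $\sum_i\delta/(2i^2)<\delta$. In an accurate verification, Lemma 1 gives

$$\hat D_{r/8}(u,s)\ge D_0(u,s)=G_P(s)-G_P(u).$$

A returned pivot is therefore $\tau$-best.

*The search ends with an empty set.* Fix an epoch and condition on the earlier ones. Note that $(2k+1)\eta\le r/4$ for $k\le R$. For $0\le z\le r/4$, write $s\succ_zu$ if

$$D_{r/2+z}(s,u)\le\tau/2<D_{r/2-z}(u,s).$$

This condition becomes stronger as $z$ grows. The relations $s\succ_0u$ and $u\succ_0s$ cannot both hold.

If the scan of round $k$ is accurate, Lemma 1 and (11) give

$$\{s:s\succ_{(2k+1)\eta}u_j\ \ \forall j<k\}\ \subseteq\ S_k\ \subseteq\ \{s:s\succ_{(2k-1)\eta}u_j\ \ \forall j<k\}.\tag{15}$$

For $k=1$ this holds trivially. If all scans up to round $k+1$ are accurate, the right inclusion for $k+1$ and the left inclusion for $k$ yield

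$$S_{k+1}\subseteq\{s\in S_k:s\succ_0u_k\}.\tag{16}$$

At most $|S_k|^2/2$ ordered pairs from $S_k$ are related by $\succ_0$, and $u_k$ is uniform on $S_k$. So the right side of (16) has conditional expected size at most $|S_k|/2$.

Let $Y_k=|S_k|$ if round $k$ is run and all scans so far are accurate, and let $Y_k=0$ otherwise. We have shown that $E[Y_{k+1}]\le E[Y_k]/2$. Hence

$$\Pr(Y_R\ge1)\le m2^{1-R}\le\beta/2 .$$

Some search scan is inaccurate with probability at most $\beta/2$. Thus, with probability at least $1-\beta$, all search scans are accurate and some $S_k$ is empty.

*An empty set yields a good pivot.* Assume this event, and let $r<\rho$. By (3) there is a split $s^\circ$ with $D_r(s^\circ,s)\le\tau/2$ for all $s$. Since $s^\circ\notin S_k$, (15) shows that $s^\circ\succ_{(2k+1)\eta}u_j$ fails for some $j<k$. The first inequality in the definition of this relation holds, so the second one fails. Therefore $D_{r/4}(u_j,s^\circ)\le\tau/2$. By (5),

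$$D_{r/4}(u_j,s)\le\tau\qquad\text{for all }s .$$

In an accurate verification, Lemma 1 gives $\hat D_{r/8}(u_j,s)\le\tau$ for all $s$, and the procedure stops. Each epoch with $r<\rho$ thus ends the run with conditional probability at least $1-\beta-\delta/2\ge13/16$.

*Counting.* Since $R=O(L)$, Lemma 2 shows that a search scan in epoch $i$ reads $O(K4^iL^3)$ examples. The whole epoch reads at most

$$O\big(K4^i(L^4+\ln(i/\delta))\big)\tag{17}$$

examples. Let $i_0$ be the first epoch with $2^{-i_0}<\rho$, so that $2^{i_0}\le2/\rho$. The sum of (17) over $i\le i_0$ has the form (6). The run continues past epoch $i_0$ with probability at most $\beta+\delta$.

Epoch $i_0+j$ is reached with probability at most $(3/16)^j$. Its bound (17) is at most $4^j(1+j)$ times that of epoch $i_0$. The resulting series converges, which bounds $E[N]$.

Finally, a completed epoch $i$ reads at least $4^i$ examples, so $i=O(1+\log n)$ after $n$ examples. Besides the current scan, the procedure stores only the pivots, one reservoir with its counter, and one flag per pivot. The memory bound follows from Lemma 2. □

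## Appendix III: Proof of Theorem 2

(a) Let $\mathcal E$ be the event that the learner returns the best split $s^*$ of $P$ within $n$ examples. Then $\Pr_P(\mathcal E)\ge3/8$. If $s^*$ is not best for $Q$, then $\Pr_Q(\mathcal E)\le1/8$. Total variation distance is at most $h$, so

$$\frac1{16}\le h(P^n,Q^n)^2=2-2\Big(1-\frac{h(P,Q)^2}2\Big)^n\le n\,h(P,Q)^2 .$$

Take the infimum over $Q$. If $\rho_0(P)=1$, the claim follows from $n\ge1$.

(b) For some split $s^\circ$, the event $\mathcal E$ that $s^\circ$ is returned within $n$ examples has $\Pr_P(\mathcal E)\ge1/(2m)$. Let $h(P,Q)\le r$. Put

$$Q'=\max\{Q,P/4\},\qquad Z=\sum Q',\qquad\tilde Q=Q'/Z .$$

At points where $Q<P/4$ we have $(\sqrt P-\sqrt Q)^2\ge P/4$. Hence $1\le Z\le1+r^2$, and the total variation distance between $Q$ and $\tilde Q$ is at most $r^2$. At points where $Q'>0$,

$$\frac{(P-Q')^2}{Q'}=\big(\sqrt P-\sqrt{Q'}\big)^2\big(1+\sqrt{P/Q'}\big)^2\le9\big(\sqrt P-\sqrt Q\big)^2 .$$

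Summing over these points gives

$$\sum\frac{P^2}{\tilde Q}\le Z(2-Z+9r^2)\le(1+r^2)(1+9r^2)\le e^{10r^2}.$$

By the Cauchy–Schwarz inequality,

$$\Pr\nolimits_{\tilde Q}(\mathcal E)\ge\Pr\nolimits_P(\mathcal E)^2e^{-10nr^2}\ge\delta^{2/3}\delta^{10/31}>\delta .$$

Since the learner is $(\tau,\delta)$-correct, $s^\circ$ is $\tau$-best for $\tilde Q$. It is therefore $(\tau+2\omega(r^2))$-best for $Q$. This holds for every $Q$ with $h(P,Q)\le r$, which proves the claim. □

## Appendix IV: Proof of Theorem 3

*Linearization.* We first show that, for every $Q$ and $s$,

$$0\le E_Q[\ell_s]-W_Q(s)\le8B\,h(P,Q)^2+\tau/8.\tag{18}$$

Write $q_b=q^P_{s,b}$, $q'_b=q^Q_{s,b}$, $\alpha_b=P(s(X)=b)$, and $\alpha'_b=Q(s(X)=b)$. Two applications of the triangle inequality give

$$\sqrt{\alpha'_b}\,h(q'_b,q_b)\le h(\alpha'_bq'_b,\alpha_bq_b)+\Big|\sqrt{\alpha'_b}-\sqrt{\alpha_b}\Big|\le2h(\alpha'_bq'_b,\alpha_bq_b).$$

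Consequently

$$\sum_b\alpha'_b\,h(q'_b,q_b)^2\le4h(P,Q)^2.\tag{19}$$

For Gini index, the middle term of (18) equals $\sum_b\alpha'_b\|q'_b-q_b\|^2$. Since $\|q'-q\|\le2h(q',q)$, (18) follows from (19).

For information gain, it equals $\sum_b\alpha'_b\,\mathrm{KL}(q'_b\|\tilde q_b)$, where $\tilde q_b=(1-\kappa)q_b+\kappa/K$. We use the standard inequality (see [18])

$$2z^2\ln z-z^2+1\le\big(2+\max\{0,2\ln z\}\big)(z-1)^2 .$$

It follows from $\ln z\le(z-1/z)/2$ for $z\ge1$, and from $\ln z\le2(z-1)/(z+1)$ for $z\le1$. Apply it with $z^2=q'_b(k)/\tilde q_b(k)\le K/\kappa$, multiply by $\tilde q_b(k)$, and sum over $k$. This gives

$$\mathrm{KL}(q'_b\|\tilde q_b)\le B\,h(q'_b,\tilde q_b)^2\le B\big(2h(q'_b,q_b)^2+4\kappa\big),$$

because $h(q_b,\tilde q_b)^2\le\|q_b-\tilde q_b\|_1\le2\kappa$. Also $B\le2\sqrt{K/\kappa}$, so $4B\kappa\le8\sqrt{K\kappa}=\tau/8$. Together with (19), this proves (18).

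*Proof of (9).* Let $f_s=\ell_s-\ell_{s^*}$ and $\bar f_s=f_s-E_P[f_s]$. Then $|\bar f_s|\le2B$, and (18) with $Q=P$ gives $E_P[f_s]\ge\Delta_s-\tau/8$.

Put $r^{-2}=256T+80B/\tau$, and let $h(P,Q)\le r$. From the identity

$$Q-P=2\sqrt P\big(\sqrt Q-\sqrt P\big)+\big(\sqrt Q-\sqrt P\big)^2$$

and the Cauchy–Schwarz inequality, $|E_Q[\bar f_s]|\le2\sigma_sr+2Br^2$. By (18),

$$G_Q(s)-G_Q(s^*)\le-E_Q[f_s]+8Br^2+\frac\tau8\le-\Delta_s+\frac\tau4+2\sigma_sr+10Br^2 .$$

Here $2\sigma_sr\le(\Delta_s+\tau)/8$ and $10Br^2\le\tau/8$, so the right side is at most $\tau/2$. Thus $s^*$ is $\tau/2$-best for every such $Q$. Since $r\le1$, (9) follows.

*Proof of (10).* Let $s$ attain the maximum in (8). Put

$$\varepsilon=3/\sqrt T,\qquad\psi=\varepsilon\bar f_s/\sigma_s,\qquad Q_\pm=(1\pm\psi)P .$$

We have $E_P[\psi]=0$, $E_P[\psi^2]=\varepsilon^2$, and $|\psi|\le6B/(T\tau)\le1/2$. So $Q_\pm$ are distributions. For $|z|\le1/2$ we have $(\sqrt{1+z}-1)^2\le z^2$ and $-\ln(1+z)\le-z+z^2$. Therefore

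$$h(P,Q_\pm)^2\le\varepsilon^2,\qquad\mathrm{KL}(P\|Q_\pm)\le\varepsilon^2.\tag{20}$$

No split is $\tau$-best for both $Q_+$ and $Q_-$. Indeed, by (18) every split $u$ satisfies

$$W_{Q_+}(u)+W_{Q_-}(u)\ge2E_P[\ell_u]-16B\varepsilon^2-\frac\tau4>2W_P(s^*)-\frac{3\tau}4,$$

since $16B\varepsilon^2=144B/T<\tau/2$. On the other hand, $\varepsilon\sigma_s=3(\Delta_s+\tau)$, so

$$W_{Q_+}(s^*)+W_{Q_-}(s)\le E_P[\ell_{s^*}]+E_P[\ell_s]-\varepsilon\sigma_s\le2W_P(s^*)-\frac{11\tau}4 .$$

The left sides of the last two displays differ by more than $2\tau$, as required.

We may assume that $E_P[N]<\infty$. For one of the two distributions, call it $Q$, the event $\mathcal E$ that the learner returns a split that is not $\tau$-best for $Q$ has $p=\Pr_P(\mathcal E)\ge1/2$. Correctness gives $\Pr_Q(\mathcal E)\le\delta$.

By Wald's identity, the expected log-likelihood ratio at stopping equals $E_P[N]\,\mathrm{KL}(P\|Q)$. Apply the log-sum inequality separately to the runs in $\mathcal E$ and to the other finite runs. This gives

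$$E_P[N]\,\mathrm{KL}(P\|Q)\ge p\ln\frac p\delta+(1-p)\ln(1-p)\ge\frac12\ln\frac1{4\delta}.$$

By (20), $\mathrm{KL}(P\|Q)\le9/T$, and (10) follows. □
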